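# Minimax Exponents of Squared-Loss Mutual Information Estimation for Smooth, Strongly Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Squared-loss mutual information (SMI) is a criterion for sufficient dimension reduction. Suzuki and Sugiyama (2013) estimated it at the rate $n^{-1/2}$ when the density ratio is bounded and lies in a model of small entropy. Boundedness fails for every correlated Gaussian pair. We determine what is possible without it for densities $e^{-V}$ on $\mathbb R^D$ with $I\preceq\nabla^2V\preceq\kappa I$ and with bounded derivatives of $V$ of orders $3,\dots,s$, where $\kappa>1$ and $s\ge2$ is an integer. The minimax rate is

$$n^{-\min\{1/2,\ 4s/(4s+D),\ 2/(\kappa+1)\}},$$

up to logarithmic factors when the last term attains the minimum and up to constants otherwise. Thus the condition number enters the exponent, and uniform root-$n$ estimation is possible exactly when $\kappa<3$ and $D\le4s$. Ordinary mutual information has no such threshold in $\kappa$. The same obstruction limits dimension reduction. Suppose that the joint input-output density satisfies the above conditions, that a proper sufficient subspace of dimension $m\ge2$ exists, and that the last term attains the minimum. Then the minimax loss of SMI of an estimated $m$-dimensional subspace is $n^{-2/(\kappa+1)}$, up to logarithmic factors.

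**Keywords:** mutual information, density ratio, minimax rate, log-concavity, dimension reduction.

## 1 Introduction

*Sufficient dimension reduction* (SDR) seeks a linear projection of the input that keeps everything the input says about the output. Suzuki and Sugiyama (2013) proposed to find it by maximizing an estimate of *squared-loss mutual information* (SMI). They preferred SMI to ordinary *mutual information* (MI) because its least-squares estimator has a closed form. Their Theorem 2 gives the rate $n^{-1/2}$ when the density ratio is bounded and belongs to a model whose bracketing-entropy exponent is below two.

A bounded ratio is a strong requirement. It excludes linear regression with Gaussian input and Gaussian noise, which is the first experiment of that paper. One might expect the requirement to be technical, and to be removable for smooth, light-tailed densities.

Results on related functionals do not settle this question. The variational estimator of Nguyen et al. (2010) attains the rate $n^{-1/2}$ under boundedness conditions. Smooth integral functionals of an $s$-smooth density on a cube have the exponent $\min\{1/2,4s/(4s+D)\}$ (Birgé & Massart, 1995; Kerkyacharian & Picard, 1996). Krishnamurthy et al. (2014) carried much of this theory over to divergences, for densities bounded above and below. Holzmann and Meister (2026) estimate the Kullback–Leibler (KL) divergence with smoothness imposed on the ratio alone.

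Unbounded supports have also been studied. Han et al. (2020) treat entropy under tail conditions. Goldfeld et al. (2020) show that SMI can be infinite for a sub-Gaussian signal in Gaussian noise. The closest work is that of Berrett and Samworth (2023), who prove efficiency for two-sample functionals under smoothness and moment conditions. To our knowledge, the minimax exponent of SMI has not been determined on a class that includes strongly correlated Gaussians. Table 1 compares the settings.

Table 1: Existing and present results.

| Work | Target | Control of the tails | Result |
|---|---|---|---|
| Suzuki & Sugiyama (2013) | SMI | Bounded ratio | Root-$n$ upper bound |
| Krishnamurthy et al. (2014) | Divergences | Densities bounded above and below | Root-$n$ threshold in smoothness |
| Berrett & Samworth (2023) | Two-sample functionals | Moment conditions | Efficiency in the root-$n$ regime |
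| This paper | SMI | Hessian between $I$ and $\kappa I$ | Minimax exponent for all $\kappa>1$, all $D$, and integers $s\ge2$ |

We determine that exponent for smooth, strongly log-concave densities. We first prove a sharp bound on the growth of the density ratio, which shows that Gaussians are the worst case for a given condition number. We then derive matching exponents in the upper and lower bounds for estimating SMI. Finally, we show that the obstruction persists when the task is only to find a projection of dimension at least two, even if an exactly sufficient one exists. The lower bounds are worst-case statements about all estimators. They do not contradict the theorems of Suzuki and Sugiyama, but limit how far those theorems can be extended.

## 2 Limits of Dimension Reduction via SMI

This section formulates the problem and bounds the density ratio. It then gives the rates for SMI estimation and for SDR.

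### 2.1 Problem Formulation

Let $w=(y,z)\in\mathbb R^k\times\mathbb R^m$, where $k,m\ge1$, and put $D=k+m$. For a density $p$ with marginals $p_y$ and $p_z$, define

$$g=\frac{p}{p_yp_z},\qquad \tau=\frac{p^2}{p_yp_z},\qquad \mathrm{SMI}(p)=\frac12\int(g-1)^2p_yp_z=\frac12\int\tau-\frac12. \tag{1}$$

Fix $\kappa>1$ and an integer $s\ge2$. Let $\mathcal P_D(\kappa,s)$ be the set of densities $p=e^{-V}$ on $\mathbb R^D$ with $V\in C^s$,

$$I\preceq\nabla^2V\preceq\kappa I, \tag{2}$$

and $\|\nabla^jV\|\le1$ everywhere, in operator norm, for $3\le j\le s$. For $s=2$, Eq.(2) is the only restriction. Given $n$ independent observations from $p$, the minimax risk is

$$\mathcal R_n=\inf_{\widehat{\mathrm{SMI}}}\ \sup_{p\in\mathcal P_D(\kappa,s)}\mathrm E\,\big|\widehat{\mathrm{SMI}}-\mathrm{SMI}(p)\big|.$$

We write

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \theta=1-\rho=\frac2{\kappa+1},\qquad \beta=\min\Big\{\frac12,\frac{4s}{4s+D}\Big\},\qquad \kappa_*=\max\Big\{3,\,1+\frac D{2s}\Big\}.$$

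Note that $\theta\le\beta$ exactly when $\kappa\ge\kappa_*$. The positive constants $c$ and $C$ depend only on $\kappa$, $s$ and the dimensions, and may change between occurrences. All bounds involving $n$ are asserted for sufficiently large $n$.

### 2.2 Growth of the Density Ratio

The ratio $g$ is large at points that are unlikely jointly but not unlikely marginally. The next lemma measures this effect.

**Lemma 1.** *If $p=e^{-V}$ satisfies Eq.(2), then for all $w$,*

$$g(w)\le\kappa^{D/2}\Big(\frac{\max p}{p(w)}\Big)^{\rho},\qquad\text{and hence}\qquad \tau(w)\le C\,p(w)^\theta. \tag{3}$$

*The exponent $\rho$ cannot be decreased, whatever constant is placed in front.*

The proof is in Appendix A. The lemma implies that SMI is uniformly bounded on the class.

The number $\rho$ is the classical bound on canonical correlations in terms of the condition number (Eaton, 1976). The usual coordinate-descent argument (Nesterov, 2012; see Ascolani et al., 2024, for an entropic analogue) gives Eq.(3) with $1/\kappa$ in place of $\theta$, which would not locate the threshold. We obtain the sharp exponent from an upper envelope of the kind used in smooth convex interpolation (Taylor et al., 2017).

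### 2.3 SMI Estimation

#### 2.3.1 Minimax Convergence Analysis

Our main result is the following.

**Theorem 1.** *Let $\kappa>1$, let $s\ge2$ be an integer, and let $k,m\ge1$.*

*(a) If $\kappa<\kappa_*$, then $c\,n^{-\beta}\le\mathcal R_n\le C\,n^{-\beta}$.*

*(b) If $\kappa\ge\kappa_*$, then*

$$c\,n^{-2/(\kappa+1)}(\log n)^{-s}\le\mathcal R_n\le C\,n^{-2/(\kappa+1)}(\log n)^{D+1}.$$

*(c) If $\kappa=3$, then $\mathcal R_n\ge c\,n^{-1/2}(\log n)^{1/4}$.*

*In particular, $\mathcal R_n=O(n^{-1/2})$ if and only if $\kappa<3$ and $D\le4s$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

The exponent $\theta$ has a simple interpretation. A region of probability about $1/n$ is barely sampled, yet it can contribute about $n^{-\theta}$ to SMI. No fixed number of derivatives allows that contribution to be extrapolated from the rest of the distribution, apart from logarithmic gains.

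#### 2.3.2 Construction of the Estimator

Figure 1 outlines an estimator that attains the upper bounds. It uses $\kappa$ and $s$, and we make no claim about its computational cost. Its local step follows the third-order method of Kerkyacharian and Picard (1996) and Tchetgen et al. (2008), with twicing kernels (Newey et al., 2004).

> 1. Center the data, and cover $\mathbb R^D$ by cubes of side about $1/(1+|w|)$.
> 2. Discard the distant cubes and those containing fewer than a multiple of $\log n$ observations.
> 3. On each remaining cube, expand the integral of $\tau$ to third order around pilot estimates. Estimate the terms with bandwidths set by the local sample size.
> 4. Add the local estimates and apply Eq.(1).

Figure 1: The estimator used for Theorem 1.

#### 2.3.3 Comparison with Ordinary Mutual Information

The same construction applies to $\mathrm{MI}(p)=\int p\log g$.

**Proposition 1.** *For every $\kappa>1$, MI can be estimated with mean absolute error at most $Cn^{-\beta}$, uniformly over $\mathcal P_D(\kappa,s)$.*

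The proof is at the end of Appendix B. For $\kappa>\kappa_*$, replacing the logarithmic loss by the squared loss therefore costs a power of $n$.

### 2.4 Sufficient Dimension Reduction

A good projection might be easier to find than the value of its SMI. To examine this, let $(y,x)\in\mathbb R^k\times\mathbb R^d$ and $m<d$. Let $W$ range over the $m\times d$ matrices with orthonormal rows. Let $\mathcal S$ consist of the densities in $\mathcal P_{k+d}(\kappa,s)$ for which $y\perp\!\!\!\perp x\mid W^*x$ holds for some such matrix $W^*$. Define

$$\Delta_p(W)=\mathrm{SMI}(Y,X)-\mathrm{SMI}(Y,WX),\qquad \mathcal L_n=\inf_{\widehat W}\sup_{p\in\mathcal S}\mathrm E\,\Delta_p(\widehat W).$$

By Lemma 1 of Suzuki and Sugiyama (2013), $\Delta_p(W)$ is nonnegative and vanishes exactly when $W$ is sufficient. We keep $D=k+m$ in the definitions of $\beta$ and $\kappa_*$.

**Theorem 2.** *Let $\kappa>1$, let $s\ge2$ be an integer, and let $2\le m<d$. Then*

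$$c\,n^{-\theta}(\log n)^{-(s+1)(d+5)/2}\le\mathcal L_n\le C\,n^{-\min\{\theta,\beta\}}(\log n)^{D+2}.$$

*Hence, for $\kappa\ge\kappa_*$, the minimax loss is $n^{-2/(\kappa+1)}$ up to logarithmic factors. The upper bound also holds for $m=1$.*

The proof is in Appendix D. In the distributions used for the lower bound, one relevant direction is easy to see. The other matters only in a region that is unlikely to be sampled.

## 3 Examples

### 3.1 Linear Regression with Gaussian Noise

The tail lower bound in Appendix C uses just two densities. One is a bivariate Gaussian with correlation $\rho\ge1/2$. The other is a smooth, strongly log-concave perturbation of it that depends on $n$. Rescaling $y$ and $z$ does not change SMI, so the bound applies to every Gaussian pair with that correlation.

The first artificial dataset of Suzuki and Sugiyama (2013) has a standard normal index and additive Gaussian noise of variance $1/4$. There,

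$$\rho=2/\sqrt5,\qquad\kappa\approx17.9,\qquad\theta\approx0.106.$$

Even with the correct projection supplied, every estimator has error at least $n^{-\theta}$, up to logarithmic factors, at this distribution or at its perturbation.

### 3.2 Moment Conditions on the Ratio

By Lemma 1, $\int g^qp_yp_z\le C\int p^{1-\rho(q-1)}$ is uniformly bounded on the class for each $1\le q<2\kappa/(\kappa-1)$. Given $q<3$, this inequality holds for some $\kappa>3$. Thus a bounded moment of order below three does not give a uniform root-$n$ rate, however large the fixed smoothness $s$ is.

### 3.3 A Direction That Matters Only to SMI

Take a density $p_j$ from Appendix D and keep only the input $x_1$. The loss of SMI is at least $n^{-\theta}$, up to logarithmic factors. Under the reference density $p_0$, the output depends on $x$ only through $x_1$, so the loss of MI is at most

$$\mathrm{KL}(p_j\|p_0)\le-\log Z_j=O(1/n).$$

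The difficulty in Theorem 2 therefore comes from the weight that SMI places on rare events.

## 4 Conclusions

We determined the minimax exponent of SMI estimation for smooth, strongly log-concave densities with condition number $\kappa$. When $D\le4s$, uniform root-$n$ estimation survives the removal of the bounded-ratio assumption exactly for $\kappa<3$. For $\kappa\ge\kappa_*$, the exponent is $2/(\kappa+1)$, and the same exponent governs the SMI lost by an estimated subspace of dimension at least two.

The logarithmic factors in this regime are not matched. We also leave open the exact exponent of $\mathcal L_n$ when $m=1$ or $\kappa<\kappa_*$.

## A Proof of Lemma 1

Translate the mode to the origin. Put $F=V-V(0)$, $F_1(y)=\min_zF(y,z)$ and $F_2(z)=\min_yF(y,z)$. We first show that

$$F_1(y)+F_2(z)\le(1+\rho)F(y,z). \tag{4}$$

Let $L=\kappa-1$ and $U(w)=F(w)-|w|^2/2$. Then $0\preceq\nabla^2U\preceq LI$, $U(0)=0$ and $\nabla U(0)=0$. Fix $w=(y,z)$ and set

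$$b=(b_y,b_z)=w-\frac{\nabla U(w)}L,\qquad\gamma=U(w)-\frac L2|w-b|^2,\qquad\lambda=\frac\kappa{\kappa+1}.$$

Taylor's theorem at $w$ and at $0$ gives, for every vector $e$,

$$U(b+e)\le\gamma+\tfrac L2|e|^2,\qquad U(e)\le\tfrac L2|e|^2.$$

By convexity, $U(\lambda b+e)\le\lambda\gamma+\frac L2|e|^2$. Therefore, for every $w'$,

$$F(w')\le\lambda\gamma+\tfrac12|w'|^2+\tfrac L2|w'-\lambda b|^2.$$

Taking $w'=(y,z')$ and minimizing over $z'$ yields

$$F_1(y)\le\lambda\gamma+\tfrac12|y|^2+\tfrac L2|y-\lambda b_y|^2+\tfrac{L\lambda^2}{2\kappa}|b_z|^2.$$

Add the corresponding bound for $F_2(z)$. Using $\lambda(1+1/\kappa)=1$ and $\kappa=2\lambda+L\lambda$, we obtain

$$\begin{aligned}
F_1(y)+F_2(z)&\le2\lambda\gamma+\tfrac\kappa2|w|^2-L\lambda\,w^\top b+\tfrac{L\lambda}2|b|^2\\
&=2\lambda\gamma+\lambda|w|^2+\tfrac{L\lambda}2|w-b|^2\\
&=2\lambda F(w)-\tfrac{L\lambda}2|w-b|^2.
\end{aligned}$$

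Since $2\lambda=1+\rho$, Eq.(4) follows.

Write $p=e^{-F}/Z$. Eq.(2) gives

$$(2\pi/\kappa)^{D/2}\le Z\le(2\pi)^{D/2},\qquad p(w)\le Ce^{-|w|^2/2}. \tag{5}$$

Expanding $F(y,\cdot)$ around its minimizer gives $p_y\ge Z^{-1}(2\pi/\kappa)^{m/2}e^{-F_1}$. Likewise, $p_z\ge Z^{-1}(2\pi/\kappa)^{k/2}e^{-F_2}$. Hence

$$g\le\kappa^{D/2}e^{F_1+F_2-F}\le\kappa^{D/2}e^{\rho F},$$

which proves Eq.(3).

For sharpness, take $k=m=1$ and let

$$u=\frac{y+z}{\sqrt2},\qquad v=\sqrt\kappa\,\frac{y-z}{\sqrt2},\qquad p_0\propto e^{-(u^2+v^2)/2}. \tag{6}$$

The Hessian of $-\log p_0$ in $(y,z)$ has eigenvalues $1$ and $\kappa$. Both marginals have variance $1/(1+\rho)$, and the correlation is $\rho$. Therefore

$$g_0\propto e^{\rho(u^2-v^2)/2},\qquad\tau_0\propto e^{-\theta u^2/2-(1+\rho)v^2/2}. \tag{7}$$

On the line $v=0$, $g_0$ is proportional to $p_0^{-\rho}$. For larger $k$ or $m$, append independent standard normal coordinates. ■

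## B Proof of the Upper Bounds in Theorem 1 and of Proposition 1

We need two auxiliary lemmas. The first concerns marginals, and includes the case $\Pi=I$.

**Lemma 2.** *Let $p\in\mathcal P_{D'}(\kappa,s)$ have mode $w^*$. Let $q$ be the density of the image of $p$ under a matrix $\Pi$ with orthonormal rows, and put $w^\circ=\Pi w^*$. Then $-\log q$ satisfies Eq.(2), and*

$$q(w)\le Ce^{-|w-w^\circ|^2/2},\qquad\|\nabla^jq(w)\|\le C(1+|w-w^\circ|)^jq(w)\quad(1\le j\le s).$$

*Proof of Lemma 2.* After a translation and a rotation, $w^*=0$ and $\Pi(w,w')=w$. For $p$ itself, the two bounds follow from Eq.(5), the inequality $|\nabla V(w,w')|\le\kappa|(w,w')|$ and the chain rule. Integration over $w'$ gives the first bound for $q$.

The conditional density of $w'$ given $w$ satisfies Eq.(2), and its mode has norm at most $|\nabla_{w'}V(w,0)|\le\kappa|w|$. By Eq.(5), its $j$-th absolute moment is at most $C(1+|w|)^j$. Differentiation under the integral now gives the second bound.

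Finally,

$$-\nabla^2\log q=\mathrm E[\nabla_w^2V\mid w]-\mathrm{Cov}(\nabla_wV\mid w)\preceq\kappa I.$$

The function $e^{|w|^2/2}q(w)$ is a marginal of a log-concave function, so it is log-concave (Prékopa, 1973). This gives the lower Hessian bound. □

The second lemma solves the estimation problem on one cube. Put $Q=[-3,3]^D$ and

$$\mathcal F_M=\{f\in C^s(Q):\ \|f\|_{C^s}\le M,\ f\ge1/M\}.$$

**Lemma 3.** *Let $\Phi$ be a smooth function on $(0,\infty)^3$. Let $\psi$ be a known function supported in $[-1,1]^D$ with $\|\psi\|_{C^s}\le M$. For $i=1,2,3$, suppose that we have four samples of size $n_0$ from a law whose density on $Q$ is $\mu_if_i$, where $f_i\in\mathcal F_M$, $\mu_i$ is known, and $n_0\mu_i\ge N\ge1$. Suppose that the twelve samples are independent. Then $\int\psi\,\Phi(f_1,f_2,f_3)$ can be estimated with mean absolute error at most $CN^{-\beta}$, where $C$ depends only on $D,s,M$ and $\Phi$.*

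*Proof of Lemma 3.* Choose a smooth even kernel supported in $[-1/2,1/2]^D$, with integral one and vanishing moments of orders $1,\dots,s-1$. Let $S_t$ denote convolution with this kernel at bandwidth $t\le1$. Put $K_t=2S_t-S_t^2$, so that $I-K_t=(I-S_t)^2$.

*Pilot estimates.* From the first sample for each $i$, form the kernel density estimate with bandwidth $N^{-1/(2s+D)}$ and divide it by $\mu_i$. On $[-2,2]^D$, its bias is $O(N^{-s/(2s+D)})$ and its fourth central moment is $O(N^{-4s/(2s+D)})$. Replace it by an element $\hat f_i$ of a countable dense subset of $\mathcal F_M$ that is nearest in $L^4([-2,2]^D)$ to within $1/N$. The vector $\delta=f-\hat f$ then satisfies

$$\|\delta\|_{C^s(Q)}\le C,\qquad\mathrm E\|\delta\|_{L^4([-2,2]^D)}^4\le CN^{-4s/(2s+D)}\le CN^{-\beta}.$$

Condition on $\hat f$, and define the multilinear forms

$$\Lambda_r(e_1,\dots,e_r)=\frac1{r!}\int\psi\,\nabla^r\Phi(\hat f)[e_1,\dots,e_r].$$

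Their coefficient functions are bounded in $C^s$ and supported in $[-1,1]^D$. Write $\Lambda_r[e]$ when all arguments equal $e$. By Taylor's theorem, the target equals $\sum_{r=0}^3\Lambda_r[\delta]+O(\|\delta\|_{L^4}^4)$. It remains to estimate this sum.

*The estimator.* Let $\delta_t=K_t\delta$. Each of the three remaining triples of samples gives an unbiased estimate $\hat\delta_t$ of $\delta_t$: take the density estimates with the kernel of $K_t$, divide them by $\mu_i$, and subtract $K_t\hat f$. In every form below, the $j$-th argument is computed from the $j$-th triple, so the arguments are independent. Set

$$h=N^{-2/(4s+D)},\qquad a=h^{1/2},\qquad b=h^{3/4},$$

and use

$$\Lambda_0+\Lambda_1[\hat\delta_h]+\Lambda_2[\hat\delta_h]+\Lambda_3[\hat\delta_h]-\Lambda_3[\hat\delta_h-\hat\delta_a]+\Lambda_3[\hat\delta_b-\hat\delta_a]. \tag{8}$$

*Bias.* The conditional mean of Eq.(8) is obtained by removing the hats. For $\chi\in C^s$ supported in $[-1,1]^D$,

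$$\Big|\int\chi\,(\delta-\delta_t)\Big|=\Big|\int(I-S_t)\chi\cdot(I-S_t)\delta\Big|\le Ct^{2s}\|\chi\|_{C^s}. \tag{9}$$

Replacing one argument at a time therefore gives $\Lambda_r[\delta_h]-\Lambda_r[\delta]=O(h^{2s})$.

For $t\le a$ and $0\le j\le s$, the derivatives of order $j$ of $\delta_t-\delta_a$ are $O(a^{s-j})$. A product of two such differences thus has $C^s$ norm $O(a^s)$. Replacing one argument at a time and using Eq.(9) again,

$$\Lambda_3[\delta_h-\delta_a]-\Lambda_3[\delta_b-\delta_a]=O(b^{2s}a^s)=O(h^{2s}).$$

The total bias is $O(h^{2s})=O(N^{-\beta})$.

*Variance.* Put $\omega(t)=1+(Nt^D)^{-1}$ and $\xi_t=\hat\delta_t-\delta_t$. For $w\in[-1,1]^D$ and for $\chi$ supported in that cube,

$$\mathrm E|\xi_t(w)|^2\le C\omega(t),\qquad\mathrm E\Big|\int\chi\,\xi_t\Big|^2\le\frac CN\|\chi\|_{L^2}^2.$$

The second bound uses $\|K_t\chi\|_{L^2}\le C\|\chi\|_{L^2}$.

Consider a trilinear term with bandwidths $t_1\ge t_2\ge t_3$, and split each argument as $\delta_t+\xi_t$. In each random summand, apply the second bound to the noise factor of smallest bandwidth, conditionally on the others. Then apply the first bound to the remaining noise factors. The deterministic factors are bounded, so the variance of the term is at most $C\omega(t_1)\omega(t_2)/N$. In the same way, the linear and quadratic terms of Eq.(8) have variance at most $C\omega(h)/N$.

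After expansion, every term of $\Lambda_3[\hat\delta_h]-\Lambda_3[\hat\delta_h-\hat\delta_a]$ contains the bandwidth $a$. This difference therefore has variance at most $C\omega(a)\omega(h)/N$. The last term of Eq.(8) has variance at most $C\omega(b)^2/N$.

Since $a^{-D}\le N$ and $b^2=ah$, we have $\omega(a)\le2$ and $\omega(b)^2\le2\omega(h)$. The total variance is at most

$$C\omega(h)/N=C\big(N^{-1}+N^{-8s/(4s+D)}\big)\le CN^{-2\beta}.\qquad\square$$

We now prove the upper bounds. The argument uses only Lemma 1 and the conclusions of Lemma 2 for $p$, $p_y$ and $p_z$. It therefore also applies when $p$ is a marginal, in the sense of Lemma 2, of a member of $\mathcal P_{k+d}(\kappa,s)$.

**Step 1: Centering and partition.** Split the data into fourteen batches of size $n_0=\lfloor n/14\rfloor$. Subtract the mean of the first batch from all observations. By Chebyshev's inequality, $|w^\circ|\le C$ afterwards, with probability at least $1-C/n$. Condition on a first batch for which this holds.

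Take a smooth nonnegative partition of unity $\{\psi_\nu\}$ on $\mathbb R^D$ with the following properties:

- $\psi_\nu$ is supported in $w_\nu+\ell_\nu[-1,1]^D$, where $\ell_\nu\le1$ and $\ell_\nu\asymp(1+|w_\nu|)^{-1}$.
- The functions $\tilde\psi_\nu=\psi_\nu(w_\nu+\ell_\nu\,\cdot)$ are uniformly bounded in $C^s$.
- At most $C(1+r)^{2D}$ indices satisfy $|w_\nu|\le r$.

To construct it, start from a dyadic radial partition of unity and multiply its $j$-th member by a lattice partition of mesh $2^{-j}$.

Write $Q_\nu=w_\nu+\ell_\nu Q=Q_\nu^y\times Q_\nu^z$. Let $\pi_{\nu1},\pi_{\nu2},\pi_{\nu3}$ be the probabilities of $\{w\in Q_\nu\}$, $\{y\in Q_\nu^y\}$ and $\{z\in Q_\nu^z\}$. The smallest is $\pi_\nu:=\pi_{\nu1}$. Since $\pi_\nu\le Ce^{-|w_\nu|^2/4}$, for each $\gamma>0$ and each sufficiently large constant $A$ (depending on $\gamma$),

$$\sum_\nu\pi_\nu^\gamma\le C_\gamma,\qquad\sum_{|w_\nu|>A\sqrt{\log n}}\pi_\nu^\gamma\le\frac{C_\gamma}n. \tag{10}$$

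By Lemma 2, each of $p,p_y,p_z$ varies by a bounded factor on $Q_\nu$. Lemma 1 then gives

$$T_\nu:=\int\psi_\nu\tau\le C\frac{\pi_{\nu1}^2}{\pi_{\nu2}\pi_{\nu3}}\le C\ell_\nu^D\,p(w_\nu)^\theta\le C\pi_\nu^\theta. \tag{11}$$

**Step 2: Selection of cubes.** Let $\mu_{\nu i}$ be the empirical version of $\pi_{\nu i}$ in the second batch. Call $\nu$ *active* if $|w_\nu|\le A\sqrt{\log n}$ and $n_0\mu_{\nu1}\ge A\log n$. For large $A$, Chernoff's bounds, a union bound and Eq.(10) show that, with probability at least $1-C/n$,

- every active $\nu$ satisfies $1/2\le\mu_{\nu i}/\pi_{\nu i}\le2$ for $i=1,2,3$;
- every inactive $\nu$ satisfies $\pi_\nu\le C(\log n)/n$.

Condition on a second batch for which both statements hold.

**Step 3: Local estimation.** Fix an active $\nu$, write $w_\nu=(y_\nu,z_\nu)$, and drop $\nu$ from $\ell$ and $\mu$. For $e=(e_y,e_z)\in Q$, put

$$f_1(e)=\frac{\ell^Dp(w_\nu+\ell e)}{\mu_1},\qquad f_2(e)=\frac{\ell^kp_y(y_\nu+\ell e_y)}{6^m\mu_2},\qquad f_3(e)=\frac{\ell^mp_z(z_\nu+\ell e_z)}{6^k\mu_3}.$$

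By Lemma 2, these functions belong to $\mathcal F_M$ for a constant $M$. Moreover,

$$T_\nu=\frac{\mu_1^2}{6^D\mu_2\mu_3}\int\tilde\psi_\nu\frac{f_1^2}{f_2f_3}.$$

A rescaled observation has density $\mu_1f_1$ on $Q$. Replacing its $z$-part by an independent uniform point of $[-3,3]^m$ gives density $\mu_2f_2$, and replacing its $y$-part similarly gives $\mu_3f_3$.

Apply Lemma 3 to the twelve remaining batches, with $N=n_0\mu_1$. By Eq.(11), we obtain an estimate of $T_\nu$ with mean absolute error at most $C\pi_\nu^\theta(n\pi_\nu)^{-\beta}$. For inactive $\nu$, estimate $T_\nu$ by zero.

**Step 4: Summation.** By the triangle inequality, the mean absolute error in estimating $\int\tau=\sum_\nu T_\nu$ is at most

$$C\sum_{\nu\text{ active}}\pi_\nu^\theta(n\pi_\nu)^{-\beta}+C\sum_{\nu\text{ inactive}}\pi_\nu^\theta. \tag{12}$$

Suppose that $\theta>\beta$. The first sum is $O(n^{-\beta})$ by Eq.(10). For a fixed $\gamma\in(\beta,\theta)$, the second is at most $(C\log n/n)^\gamma\sum_\nu\pi_\nu^{\theta-\gamma}=O(n^{-\beta})$.

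Suppose that $\theta\le\beta$. Active indices have $n\pi_\nu\ge1$, so every summand is at most $C(\log n/n)^\theta$. There are $O((\log n)^D)$ indices with $|w_\nu|\le A\sqrt{\log n}$, and Eq.(10) controls the others. Thus Eq.(12) is $O(n^{-\theta}(\log n)^{D+1})$.

Finally, apply Eq.(1) and clip the estimate to a fixed interval containing all values of SMI on the class. The exceptional events of Steps 1 and 2 then cost $O(1/n)$. Averaging over the auxiliary uniform variables removes the randomization without increasing the risk. This proves the upper bounds in Theorem 1.

For Proposition 1, the local contribution to MI is

$$\int\psi_\nu\,p\log g=\mu_1\int\tilde\psi_\nu f_1\log\frac{f_1}{f_2f_3}+\mu_1\log\frac{\mu_1}{6^D\mu_2\mu_3}\int\tilde\psi_\nu f_1.$$

Since $\pi_\nu\le\pi_{\nu2},\pi_{\nu3}\le1$, both prefactors are at most $C\pi_\nu(1+\log(1/\pi_\nu))\le C\pi_\nu^{3/4}$ in absolute value. Taking $\mu_i=\pi_{\nu i}$ bounds the contribution of an inactive cube in the same way. Lemma 3 applies to both integrals, so Eq.(12) holds with $3/4>\beta$ in place of $\theta$. Clipping is possible because $0\le\mathrm{MI}\le\log(1+2\,\mathrm{SMI})$. ■

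## C Proof of the Lower Bounds in Theorem 1

Any two laws satisfy $\int\min(\mathrm dP,\mathrm dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6). This gives Le Cam's *two-point bound*: if two laws of the sample have KL divergence at most $K$ and their target values differ by $\delta$, then every estimator has mean absolute error at least $\delta e^{-K}/4$ under one of them. Either law may be a mixture over which the target is constant.

The first two bounds below are standard and prove the lower bound in (a). The third proves the lower bounds in (b) and (c). In the first and third we take $k=m=1$, since appending independent standard normal coordinates changes neither SMI nor the KL divergence.

**The bound $n^{-1/2}$.** The Gaussian of Eq.(6) has $\int\tau_0=(1-\rho^2)^{-1}=(\kappa+1)^2/(4\kappa)$. Replace $\kappa$ by $\kappa-n^{-1/2}$ in Eq.(6). The density stays in the class, SMI changes by at least $cn^{-1/2}$, and the KL divergence per observation is $O(1/n)$.

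**The bound $n^{-4s/(4s+D)}$.** We use the random-sign construction, as in Birgé and Massart (1995). Let $\bar p$ be the $N(0,\frac2{\kappa+1}I)$ density. Let $\eta(w)=\prod_i\eta_0(w_i)$, where $\eta_0\ne0$ is smooth, compactly supported in $(0,1)$, and has integral zero. Divide $[0,1]^D$ into cubes of side $h\asymp n^{-2/(4s+D)}$, and let $\eta_j$ be $\eta$ translated and dilated to the $j$-th cube. For signs $\sigma_j$, put

$$p_\sigma=\bar p+c_0h^s\sum_j\sigma_j\eta_j.$$

For small $c_0$, the $C^s$ norm of $\log(p_\sigma/\bar p)$ is $O(c_0)$, so $p_\sigma$ belongs to the class. Its marginals are those of $\bar p$. Hence $\mathrm{SMI}(\bar p)=0$ and

$$2\,\mathrm{SMI}(p_\sigma)=\sum_jb_j\asymp h^{2s},\qquad b_j:=c_0^2h^{2s}\int\frac{\eta_j^2}{\bar p}\asymp h^{2s+D}.$$

Let $P$ be the uniform mixture of the laws $p_\sigma^{\otimes n}$. For independent uniform sign vectors $\sigma$ and $\sigma'$,

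$$1+\chi^2(P\|\bar p^{\otimes n})=\mathrm E\Big(1+\sum_j\sigma_j\sigma_j'b_j\Big)^n\le\exp\Big(\frac{n^2}2\sum_jb_j^2\Big)\le C.$$

Since $\mathrm{KL}\le\log(1+\chi^2)$, the two-point bound gives $\mathcal R_n\ge ch^{2s}$.

**The tail bound.** Assume $\kappa\ge3$, so that $\rho\ge1/2$, and let $p_0$ be as in Eq.(6). Define $R,H,B,\varepsilon$ by

$$R^{2s+2}e^{R^2/2}=n,\qquad H=e^{\rho R^2/2},\qquad B=\int_{-R}^Re^{(2\rho-1)u^2/2}\mathrm du,\qquad\varepsilon=(nB)^{-1/2}.$$

Then $R\asymp\sqrt{\log n}$, and

$$B=2R\quad(\rho=1/2),\qquad B\asymp R^{-1}e^{(2\rho-1)R^2/2}\quad(\rho>1/2). \tag{13}$$

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Define $\phi$ by $\phi(0)=1$, $\phi'(0)=0$ and

$$\phi''(u)=\zeta\big(1+R(|u|-R)\big)\,\frac{\mathrm d^2}{\mathrm du^2}e^{\rho u^2/2}.$$

This function is smooth, positive and convex, and it equals $e^{\rho u^2/2}$ on $[-R,R]$. It also satisfies

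$$|\phi^{(j)}|\le CR^jH\quad(1\le j\le s),\qquad\phi(u)\le CH\big(1+R(|u|-R)\big)\quad(|u|>R).$$

Integrating the last bound and using Eq.(13), we obtain, for each fixed $\theta'>\theta$,

$$\mathrm E_0\phi(u)^2\le CB,\qquad\int\phi(u)e^{-\theta'u^2/2}\mathrm du=o(B). \tag{14}$$

Indeed, the second integral is at most $\int_{-R}^Re^{(\rho-\theta')u^2/2}\mathrm du+CR^{-1}e^{(\rho-\theta')R^2/2}$, and $\rho-\theta'<2\rho-1$.

For $0\le t\le\varepsilon$, let $p_t=p_0e^{-t\phi(u)}/Z_t$, with expectation $\mathrm E_t$. By Eq.(13),

$$(\varepsilon R^sH)^2\le CR^{2s+1}e^{R^2/2}/n=C/R\to0.$$

The Hessian of $-\log p_t$ has eigenvalues $1+t\phi''$ and $\kappa$. Thus every $p_t$ belongs to the class, and $\varepsilon\phi\le1$ on $[-R,R]$. Eq.(14) and the inequalities $1-x\le e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

$$Z_t\ge\tfrac12,\qquad\mathrm{KL}(p_0\|p_\varepsilon)=\varepsilon\mathrm E_0\phi+\log Z_\varepsilon\le\tfrac12\varepsilon^2\mathrm E_0\phi^2\le C/n. \tag{15}$$

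It remains to show that the change in the marginals does not cancel the change in the joint density. The normalizing constant cancels in $\tau_t$. Differentiating $\log\tau_t$ in $t$ and integrating gives

$$\int\tau_0-\int\tau_\varepsilon=\int_0^\varepsilon\!\!\int\tau_t\,\big(2\phi-\mathrm E_t[\phi\mid y]-\mathrm E_t[\phi\mid z]\big)\,\mathrm dw\,\mathrm dt. \tag{16}$$

All three terms are integrable, because $\phi$ grows linearly and Lemma 1 gives $\tau_t\le Cp_0^\theta$.

Multiplying $p_0$ by $e^{-t\phi}\le1$ decreases both unnormalized marginals. Therefore

$$\tau_t\ge\tau_0e^{-2t\phi}. \tag{17}$$

With Eq.(7), this gives

$$\int\tau_t\phi\ge c\int_{-R}^Re^{(\rho-\theta)u^2/2}\mathrm du=cB.$$

For the marginal terms, $\frac{\mathrm d}{\mathrm dt}\mathrm E_t[\phi\mid y]=-\mathrm{Var}_t(\phi\mid y)\le0$. Hence

$$\int\tau_t\,\mathrm E_t[\phi\mid y]\le C\int p_0^\theta\,\mathrm E_0[\phi\mid y].$$

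Let $\tilde y$ be $y$ standardized under $p_0$, and put $r^2=\kappa/(\kappa+1)$. Under $p_0$, the law of $u$ given $y$ is $N(r\tilde y,1-r^2)$. Under the density proportional to $p_0^\theta$, the law of $\tilde y$ is $N(0,1/\theta)$. The last integral is therefore a constant times the mean of $\phi$ under $N(0,1/\theta')$, where

$$\frac1{\theta'}=\frac{r^2}\theta+1-r^2<\frac1\theta.$$

It is $o(B)$ by Eq.(14). The same holds with $z$ in place of $y$.

Eq.(16) now yields

$$\mathrm{SMI}(p_0)-\mathrm{SMI}(p_\varepsilon)\ge c\,\varepsilon B=c\sqrt{B/n}.$$

By Eq.(15) and the two-point bound, $\mathcal R_n\ge c\sqrt{B/n}$. For $\kappa=3$, this is of order $n^{-1/2}(\log n)^{1/4}$. For $\kappa>3$, it is of order

$$n^{-\theta}R^{-(s+1)(2\rho-1)-1/2}\ge c\,n^{-\theta}(\log n)^{-s}.$$

This completes the proof of Theorem 1. ■

## D Proof of Theorem 2

**Upper bound.** Put $r_n=n^{-\min\{\theta,\beta\}}(\log n)^{D+1}$. By Appendix B, a single estimator applied to $(y,Wx)$ estimates $\mathrm{SMI}(Y,WX)$ with risk at most $Cr_n$, uniformly in $p$ and $W$.

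We first discretize $W$. Let $O$ be an orthogonal $d\times d$ matrix with $\|O-I\|\le1/n$. Since SMI is translation invariant, we may place the mode of $p$ at the origin for this comparison. The KL divergence from the law of $(y,x)$ to that of $(y,Ox)$ is

$$\mathrm E\big[V(y,O^\top x)-V(y,x)\big]\le C/n.$$

Projection does not increase this divergence. The two-point bound, applied to the estimator above, therefore forces

$$|\mathrm{SMI}(Y,WX)-\mathrm{SMI}(Y,WOX)|\le Cr_n.$$

Fix $W_0$, and let $\mathcal W$ consist of the matrices $W_0O'$ with $O'$ in a $1/n$-net of the orthogonal group. We may take $|\mathcal W|\le n^C$. For each $p\in\mathcal S$, some $W\in\mathcal W$ satisfies $\Delta_p(W)\le Cr_n$.

Split the sample into $J=\lceil C\log n\rceil$ blocks, with $C$ large. For each $W\in\mathcal W$, take the median of the $J$ block estimates of $\mathrm{SMI}(Y,WX)$. By the inequalities of Markov and Hoeffding, all the medians have error at most $Cr_{\lfloor n/J\rfloor}\le Cr_n\log n$, with probability at least $1-1/n$. Let $\widehat W$ maximize the median. Since $\Delta_p$ is uniformly bounded, $\mathrm E\Delta_p(\widehat W)\le Cr_n\log n$.

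**Lower bound.** We may take $k=1$ and append independent output coordinates afterwards. Let $p_0$ be the density under which $(y,x_1)$ follows Eq.(6), with $x_1$ in place of $z$, and $x_2,\dots,x_d$ are independent standard normal variables.

Redefine $R$ by $e^{R^2/2}=4dn$. Redefine $\phi$ to vanish on $(-\infty,0]$ and to satisfy $\phi''(t)=c_0t^{s-1}\zeta(t)$ for $t\ge0$, with $\phi'(0)=0$. For $j=2,\dots,d$, put

$$t_j=u+\frac{x_j}R-R,\qquad p_j=\frac{p_0\,e^{-\phi(t_j)}}{Z_j}.$$

The perturbation adds a positive semidefinite matrix of norm $O(c_0)$ to the Hessian, within the eigenspace of eigenvalue one. Its derivatives of orders $3,\dots,s$ are also $O(c_0)$. Under $p_j$, the output depends on $x$ only through $(x_1,x_j)$. Since $m\ge2$, we have $p_j\in\mathcal S$ for a small constant $c_0$.

The total variation distance between $p_j$ and $p_0$ is at most

$$1-Z_j\le P_0(t_j>0)\le\exp\Big(-\frac{R^2}{2(1+R^{-2})}\Big)\le\frac1{2dn}. \tag{18}$$

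We claim that, for every $W$, there is an index $j$ with

$$\Delta_{p_j}(W)\ge c\,n^{-\theta}R^{-(s+1)(d+5)}. \tag{19}$$

This claim proves the lower bound. Indeed, for any estimator $\widehat W$, some fixed $j$ satisfies Eq.(19) at $\widehat W$ with probability at least $1/d$ under $p_0^{\otimes n}$. By Eq.(18), the same event has probability at least $1/(2d)$ under $p_j^{\otimes n}$.

To prove the claim, choose a unit vector $a\in\ker W$ and an index $j\ge2$ with $|a_1|+|a_j|\ge d^{-1/2}$. Work under $p_j$. Let $g$ and $g_W$ be the density ratios of $(y,x)$ and $(y,Wx)$. Under the product density $p_yp_x$, the ratio $g_W$ is the conditional expectation of $g$ given $(y,Wx)$. As in Appendix A of Suzuki and Sugiyama (2013), it follows that

$$2\Delta_{p_j}(W)=\int\big(g(y,x)-g_W(y,Wx)\big)^2p_y(y)p_x(x)\,\mathrm dy\,\mathrm dx. \tag{20}$$

The function $g_W(y,Wx)$ is constant in the direction $a$. We show that $g$ is not. For some function $A$ of $x$ alone,

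$$\partial_a\log g(y,x)=A(x)+\frac{\kappa-1}2a_1y-\Big(\frac{a_1}{\sqrt2}+\frac{a_j}R\Big)\phi'(t_j).$$

Evaluate this at $x^0=(R/\sqrt2,0,\dots,0)$ and $y_i=R/\sqrt2+\sqrt2\,i/R$, for $i=-1,0,1$. At these three points $t_j=i/R$, so $\phi'(t_j)$ equals $0$, $0$ and $c_0R^{-s}/s$, respectively.

Let $\Gamma$ be the largest of the three values of $|\partial_a\log g|$. The difference between the first two points gives $|a_1|\le CR\,\Gamma$. The second difference gives $|a_1/\sqrt2+a_j/R|\le CR^s\Gamma$. Hence $|a_1|+|a_j|\le CR^{s+1}\Gamma$, and so

$$\Gamma\ge cR^{-s-1}.$$

Let $w^0$ be a point among the three at which $\Gamma$ is attained. There, $u=R+O(1/R)$, $v=O(1/R)$ and $\phi(t_j)=O(1)$. The argument for Eq.(17), together with Eq.(7), gives

$$(g^2p_yp_x)(w^0)\ge c\,e^{-\theta R^2/2}\ge c\,n^{-\theta}.$$

Take a cube in $\mathbb R^{d+1}$ centered at $w^0$, with one edge parallel to $(0,a)$ and side $\ell=c_1R^{-s-1}$. By Lemma 2, the Hessian of $\log g$ is bounded, and the gradients of $\log g$, $\log p_y$ and $\log p_x$ are $O(R)$ on this cube. For a small constant $c_1$, the functions $g$ and $p_yp_x$ therefore vary by bounded factors on the cube. Also, $\partial_ag$ has constant sign there, with $|\partial_ag|\ge c\,g(w^0)R^{-s-1}$.

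On an interval of length $\ell$, a monotone function with slope at least $\gamma$ in absolute value has squared $L^2$ distance at least $\gamma^2\ell^3/12$ from every constant. Apply this on each segment of the cube parallel to $(0,a)$, and integrate over the other $d$ directions. Eq.(20) gives

$$\Delta_{p_j}(W)\ge c\,n^{-\theta}R^{-2(s+1)}\ell^{d+3},$$

which is Eq.(19). Since $R\asymp\sqrt{\log n}$, the theorem follows. ■
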